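# Boundary Control of the Bilayer *Saint-Venant* Model Beyond Hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Kelvin–Helmholtz range of shears, the bilayer *Saint-Venant* model has complex characteristics. Its Cauchy problem is then ill posed, and no boundary control affects the growing modes of its frictionless linearization. We prove that the nonlinear model can nevertheless be controlled exactly. We consider a flat channel with zero or sufficiently small friction. The controls are the traces at both ends, used in open loop, and the solutions may contain Lax shocks (bores) of the depth–velocity conservation form.

Call a constant state regular if its characteristic speeds, real or not, are distinct and nonzero. Near a regular state, any two small smooth solutions that outlast one crossing of a surface wave are joined by a small solution with at most four bores. The steady flows through any two regular states can also be joined. If the density ratio is below $1/2$, every initial state that has a local smooth solution, whatever its size, can be driven to the steady flow through a prescribed regular state, in a time independent of the initial state.

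## I. Introduction

Estuaries, salinity barriers and stratified canals carry a light fluid over a heavier one, and they are operated from their ends. Withdrawing water from one layer shears the interface, and shear can make it unstable. A basic question for the management of such channels is whether this instability can be reached from the boundary at all.

The standard description is the bilayer *Saint-Venant* model, which is not hyperbolic for a range of shears [3]. Diagne, Tang, Diagne and Krstic [1], [2] stabilized its linearization by backstepping when the four characteristic speeds are real. Hyperbolicity is also assumed in the general theory. This includes local exact controllability [4], quasilinear backstepping [5], underactuated systems [6], and the control of entropy solutions [7]–[10]. With complex speeds, most smooth data have no smooth solution [11], and we know of no earlier controllability result for the model. The restriction matters in practice: the initial state simulated in [1] already crosses the non-hyperbolic region (Section V).

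In this paper we remove the hyperbolicity assumption. The bottom is flat, the friction is small, and the controls are the boundary traces, as in [7]–[10]. We prove three results.

- **Local control (Theorem 2).** Near every regular state, small smooth solutions that outlast one surface-wave crossing can be joined by a small solution. Without friction, this stabilizes Kelvin–Helmholtz equilibria in finite time for such data, although the linearization is not stabilizable.
- **Change of type (Theorem 3).** The steady flows through any two regular states can be joined, across the non-hyperbolic region and across critical flow.
- **Large data (Theorem 4).** For a density ratio below $1/2$, which includes the regime of [1], an initial state can be driven to such a steady flow if and only if it has a local smooth solution. Neither the time nor the friction threshold depends on the initial state.

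The mechanism is the following. An elliptic mode tolerates one real boundary condition, whereas Cauchy data impose two. Along a bore, the speed of the bore is a free function, and it absorbs the extra condition. Between two bores we therefore obtain a solvable Riemann–Hilbert problem, with arbitrary small solutions on the outer sides. This requires a nondegeneracy condition, which we show holds at every Kelvin–Helmholtz state.

Several ingredients come from earlier work. Controlling along a nontrivial trajectory is Coron's return method [12]. Sweeping the domain with a shock is due to Glass [7], [8], and shock strengths are modulated in [10] to shape an entropy profile. Jump relations serve as boundary conditions for an elliptic region in the theory of transonic shocks [13]. Slow motion between equilibria is used in [14], [15].

Section II presents the model and the control problem. Section III solves a connection problem for a general system with one complex pair of speeds. Section IV applies it to the bilayer model. Section V gives an example, and Section VI concludes.

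## II. Problem Statement

### A. The 1D nonlinear bilayer *Saint-Venant* model

Let $H_i$ and $U_i$ be the thickness and velocity of the upper ($i=1$) and lower ($i=2$) layer. Let $r\in(0,1)$ be the density ratio and $C_f\ge0$ the friction coefficient. Replacing $gH_i$ by $H_i$, we take $g=1$. The state $W=(H_1,U_1,H_2,U_2)^T$ lies in $\Omega=\{H_1,H_2>0\}$. We use the conservation form of [1]:

$$\partial_tW+\partial_xF(W)=S(W),\qquad 0\le x\le1, \tag{1}$$

$$F(W)=\begin{pmatrix}H_1U_1\\ U_1^2/2+H_1+H_2\\ H_2U_2\\ U_2^2/2+rH_1+H_2\end{pmatrix},\qquad S(W)=C_f|U_1-U_2|(U_1-U_2)\begin{pmatrix}0\\-1\\0\\r\end{pmatrix}.$$

Put $A=DF$. For $Z=(h_1,u_1,h_2,u_2)^T$ we have

$$F(W+Z)=F(W)+A(W)Z+Q(Z),\qquad Q(Z)=(h_1u_1,\ u_1^2/2,\ h_2u_2,\ u_2^2/2)^T. \tag{2}$$

### B. Eigenstructure and linearization

The eigenvalues of $A$ are the roots of

$$\Theta(\lambda):=\big((\lambda-U_1)^2-H_1\big)\big((\lambda-U_2)^2-H_2\big)=rH_1H_2. \tag{3}$$

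There is exactly one real root $\lambda_+>\max_i(U_i+\sqrt{H_i})$ and exactly one real root $\lambda_-<\min_i(U_i-\sqrt{H_i})$. Both are simple, and they are the speeds of the surface waves. If the other two roots $\mu,\bar\mu$ are not real, we call $W$ a *Kelvin–Helmholtz (KH) state*. If $U_1=U_2$, the four roots are real and distinct.

A state is *regular* if its four eigenvalues are distinct and nonzero. Regular states form an open dense subset of $\Omega$, which contains every KH state with $\det A\neq0$.

A right eigenvector $(h_1,u_1,h_2,u_2)^T$ for $\lambda$ satisfies

$$H_iu_i=(\lambda-U_i)h_i,\qquad(\lambda-U_1)u_1=h_1+h_2,\qquad(\lambda-U_2)u_2=rh_1+h_2. \tag{4}$$

Hence $h_1h_2\ne0$, and every eigenspace is a line. The row $(ru_1,rh_1,u_2,h_2)$ is a left eigenvector. We write $R$ for the right eigenvector for $\lambda_+$ with $h_1=1$; all its entries are positive. At a KH state, $\ell$ denotes a left eigenvector for $\mu$.

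**Proposition 1.** *For $C_f=0$, the linearization of (1) at a KH state is not stabilizable by any boundary control.*

**Proof.** The component $z=\ell(W-W^*)$ solves $\partial_tz+\mu\partial_xz=0$. Take $z(0,x)=e^{ikx}$ with $k\operatorname{Im}\mu>0$. The difference $z-e^{ik(x-\mu t)}$, extended by zero to $t<0$, is a weak solution of the same equation. It is therefore a holomorphic function of $x-\mu t$, and it vanishes identically. Thus $z$ grows exponentially, whatever happens at the boundary. ∎

The nonlinearity has the following two properties.

**Lemma 1.** *At every state $\nabla\lambda_+\cdot R>0$. At every KH state $\ell\,Q(R)\ne0$.*

**Proof.** Write $R=(h_1,u_1,h_2,u_2)^T$, $r_1=r$ and $r_2=1$. Differentiating $AR=\lambda_+R$ along $R$ gives

$$\nabla\lambda_+\cdot R=\frac{3\sum r_ih_iu_i^2}{2\sum r_ih_iu_i}>0.$$

At a KH state, let $(k_1,v_1,k_2,v_2)^T$ be a right eigenvector for $\mu$. Set

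$$a_i=\lambda_+-U_i>0,\qquad e=\lambda_+-\mu,\qquad d_i=2a_i-e,\qquad y_i=r_ik_iu_id_i/a_i\ne0.$$

By (4),

$$0=\ell R=y_1+y_2,\qquad 2\ell Q(R)=\sum_i y_iu_i\,(2-a_i/d_i).$$

Suppose that $\ell Q(R)=0$. Then

$$2(u_1-u_2)=\frac{a_1u_1}{d_1}-\frac{a_2u_2}{d_2}.$$

Since $\operatorname{Im}d_1=\operatorname{Im}d_2\neq0$, the imaginary part gives $a_iu_i=\kappa|d_i|^2$ with a common $\kappa>0$. The real part then gives $u_1-u_2=\kappa(a_1-a_2)$. We also have $u_i=\kappa(4a_i-4\operatorname{Re}e+|e|^2/a_i)$, and $a_1\ne a_2$ because $U_1\neq U_2$. It follows that

$$|e|^2=3a_1a_2. \tag{5}$$

Now put $n_i=a_i^2-H_i>0$. In the variable $X=\lambda_+-\lambda$, equation (3) reads

$$(X^2-2a_1X+n_1)(X^2-2a_2X+n_2)=n_1n_2.$$

The product of its three nonzero roots is

$$|e|^2(\lambda_+-\lambda_-)=2a_1a_2\,(n_1/a_1+n_2/a_2).$$

The inequality $n_1n_2=rH_1H_2<(a_1^2-n_1)(a_2^2-n_2)$ gives $n_1/a_1^2+n_2/a_2^2<1$. Hence $n_1/a_1+n_2/a_2<\max_ia_i<\lambda_+-\lambda_-$. So $|e|^2<2a_1a_2$, which contradicts (5). ∎

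### C. The control problem

Fix $\alpha\in(0,1)$. The symbol $\|\cdot\|$ denotes the $C^{1,\alpha}$ norm on the domain of the function. A *flow* on a time interval $I$ is a $C^{1,\alpha}$ solution of (1) on $I\times[0,1]$ with values in $\Omega$.

A *bore* is a jump along a $C^2$ curve $t=\theta(x)$, $0\le x\le1$, with $\theta'\ne0$. Its speed $\sigma=1/\theta'$ and its left and right states must satisfy

$$F(W_l)-F(W_r)=\sigma(W_l-W_r),\qquad\lambda_+(W_l)>\sigma>\lambda_+(W_r), \tag{6}$$

and the other real eigenvalues of $A(W_l)$ must be less than $\sigma$.

An *admissible solution* on $[0,T]$ has finitely many disjoint bores in $0<t<T$. On each piece between them it is an $\Omega$-valued solution, $C^{1,\alpha}$ up to the boundary. Its traces at $x=0$ and $x=1$ are the controls.

For a regular state $W^*$, let $\overline{W}^*(x)$ be the steady flow defined by $A(W)\partial_xW=S(W)$ and $W(0)=W^*$. It exists for small $C_f$, it tends to $W^*$ in $C^{1,\alpha}$ as $C_f\to0$, and it equals $W^*$ when $C_f=0$.

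An admissible solution is a flow until its first bore enters. So only initial states that have a local flow can be controlled in this class. Such states include strictly hyperbolic $C^{1,\alpha}$ data, by the method of characteristics. They also include analytic data of any type with $U_1\neq U_2$, by the Cauchy–Kovalevskaya theorem.

## III. Controller Design of a General System

### A. A more general control system

Consider, for $w$ near $0\in\mathbb R^n$,

$$\partial_tw+\mathcal A(w)\partial_xw=f(w), \tag{7}$$

with $\mathcal A$ smooth and $f\in C^{1,1}$. We look for a solution between two unknown curves

$$t=\theta_j(x)=t_j+q_jx+\int_0^xp_j,\qquad 0\le x\le1,\quad j=1,2,$$

on which we impose

$$w(\theta_j(x),x)=\mathcal H_j\big(v_j(\theta_j(x),x),\,p_j(x)\big). \tag{8}$$

The functions $v_j$ are given. They represent the states on the outer sides of the curves. We assume the following.

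**(A1)** Near $0$, $\mathcal A$ has smooth real nonzero eigenvalues $\lambda_1,\dots,\lambda_m$, not necessarily distinct, with smooth left eigenvectors $\ell_k$. Either $m=n$, or $m=n-2$ and $\mathcal A(0)$ has a non-real eigenvalue $\mu$ with left eigenvector $\ell$. The rows $\ell_k(0)$, together with $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$ if $m=n-2$, form a basis.

**(A2)** The maps $\mathcal H_j$ are smooth near the origin, $\mathcal H_j(0,0)=0$, and $q_j\lambda_k(0)\ne1$ for all $j,k$.

**(A3)** Let $b_j=\partial_p\mathcal H_j(0,0)$. If $m=n-2$, then $\gamma_j:=\ell b_j\neq0$ for $j=1,2$.

Fix $K\ge1+\max_{j,k}(|q_j|,1/|\lambda_k(0)|)$, times $t_2\ge t_1+10K$, and $d>0$. Each $v_j$ is defined on the band $\{|t-t_j-q_jx|\le d,\ 0\le x\le1\}$.

### B. Target system on a fixed domain

Let $\Gamma_j$ be the segment $\tau=t_j+q_jx$, $0\le x\le1$, and let $D$ be the closed trapezoid between $\Gamma_1$ and $\Gamma_2$. Choose smooth functions $\chi_j(\tau)$ equal to $1$ for $|\tau-t_j|\le2K$ and to $0$ for $|\tau-t_j|\ge4K$. Set

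$$t=\tau+\psi(\tau,x),\qquad\psi=\sum_j\chi_j(\tau)\int_0^xp_j.$$

For small $p_j$, this maps $D$ onto the region between the two curves, and (7) becomes

$$(I-\psi_x\mathcal A(w))w_\tau+(1+\psi_\tau)\mathcal A(w)w_x=(1+\psi_\tau)f(w).$$

We multiply by $\ell_k(w)$ and by the constant row $\ell$. For small $w$, this gives an equivalent system for $\xi_k=\ell_k(0)w$ and $z=\ell w$:

$$D_k\xi_k=e_kD_kw+g_k,\qquad z_\tau+\mu z_x=G. \tag{9}$$

Here

$$D_k=\partial_x+\nu_k\partial_\tau,\qquad\nu_k=\frac{1/\lambda_k(w)-\psi_x}{1+\psi_\tau},\qquad e_k=\ell_k(0)-\ell_k(w),\qquad g_k=\frac{\ell_k(w)f(w)}{\lambda_k(w)},$$

$$G=\ell\big[\psi_x\mathcal A(w)w_\tau+\big(\mathcal A(0)-(1+\psi_\tau)\mathcal A(w)\big)w_x+(1+\psi_\tau)f(w)\big].$$

Condition (8) becomes

$$w=b_jp_j+\Psi_j\ \text{ on }\Gamma_j,\qquad\Psi_j:=\mathcal H_j\big(v_j(\theta_j(x),x),p_j\big)-b_jp_j. \tag{10}$$

### C. The two linear problems

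All extensions below are made with fixed linear Whitney operators followed by cutoffs. They are bounded on $C^{0,\beta}$, respectively $C^{1,\beta}$, for every $\beta\in(0,1)$.

**Lemma 2.** *There is a real-linear map $(G,\varphi_1,\varphi_2)\mapsto z$, bounded from $C^{0,\beta}(D;\mathbb C)\times C^{1,\beta}([0,1];\mathbb R)^2$ to $C^{1,\beta}(D;\mathbb C)$ for every $\beta\in(0,1)$, such that*

$$z_\tau+\mu z_x=G\ \text{ in }D,\qquad\operatorname{Im}(z/\gamma_j)=\varphi_j\ \text{ on }\Gamma_j.$$

**Proof.** In the coordinate $\zeta=x-\mu\tau$, the operator is $(\mu-\bar\mu)\partial_{\bar\zeta}$. The Cauchy transform of an extension of $G/(\mu-\bar\mu)$ is a particular solution $z_0\in C^{1,\beta}$.

Choose a smooth bounded simply connected domain $D'$ whose closure contains $D$ and whose boundary contains $\Gamma_1\cup\Gamma_2$. Any real $C^{1,\beta}$ function on $\partial D'$ is the imaginary part of a holomorphic function in $C^{1,\beta}(\overline{D'})$, with linear and bounded dependence. This follows from the regularity of the Dirichlet problem [16, Thm. 8.34] and the Cauchy–Riemann equations.

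Take such a function $h$, with smooth boundary data, satisfying $\operatorname{Im}h=\arg\gamma_j$ on $\Gamma_j$. Then $e^h/\gamma_j$ is real and positive on $\Gamma_j$. Extending the boundary data to $\partial D'$, take a holomorphic $y$ with

$$\operatorname{Im}y=\gamma_je^{-h}\big(\varphi_j-\operatorname{Im}(z_0/\gamma_j)\big)\quad\text{on }\Gamma_j.$$

The function $z=z_0+e^hy$ solves the problem. ∎

**Lemma 3.** *Fix $k$, and let $\|\nu-1/\lambda_k(0)\|$ be small. Put $D_\nu=\partial_x+\nu\partial_\tau$. For $e,w,g\in C^{1,\alpha}(D)$ and $\varphi_j\in C^{1,\alpha}([0,1])$, there is a function $\xi$ such that*

$$D_\nu\xi=e\,D_\nu w+g\ \text{ in }D,\qquad\xi=\varphi_j\ \text{ on }\Gamma_j,$$

$$\|\xi\|\le C\big(\|e\|\|w\|+\|g\|+\|\varphi_1\|+\|\varphi_2\|\big).$$

*If the data converge in $C^1$ and stay bounded in $C^{1,\alpha}$, the functions $\xi$ converge uniformly.*

**Proof.** Extend $\nu-1/\lambda_k(0)$, $e$, $w$ and $g$ to the plane. Let $\tau=Y(a,x)$ solve $Y_x=\nu(Y,x)$ with $Y(a,0)=a$. For $-1\le x\le2$, the map $Y$ is $C^{1,\alpha}$-close to $a+x/\lambda_k(0)$. In the coordinates $(a,x)$ we have $D_\nu=\partial_x$. Put

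$$J(a,x)=\int_0^x(ew_x+g)\,dx'.$$

Then $J_x=ew_x+g$, and

$$J_a=\big[ew_a\big]_0^x+\int_0^x(e_aw_x-e_xw_a+g_a)\,dx'.$$

The last identity holds for smooth functions, and hence for $C^1$ functions by approximation. Thus $\|J\|\le C(\|e\|\|w\|+\|g\|)$, with no loss of derivatives.

Prolong $\Gamma_j$ to $-1\le x\le2$. Along it, the coordinate $a=a_j(x)$ is $C^{1,\alpha}$-close to $t_j+(q_j-1/\lambda_k(0))x$. By (A2), $a_j$ is a diffeomorphism onto an interval within distance $4K$ of $t_j$. These two intervals are disjoint.

Extend $\varphi_j-J|_{\Gamma_j}$ to a function $\tilde\varphi_j$ with compact support in $(-1,2)$. Define $y(a_j(x))=\tilde\varphi_j(x)$ on the two intervals, and $y=0$ elsewhere. Then $\xi=J+y(a)$ solves the problem and satisfies the estimate.

Under the stated convergence, the data and their extensions converge in $C^{1,\alpha/2}$. Hence $Y$ and $a_j$ converge in $C^1$, and $J$ converges uniformly. The traces $\varphi_j-J|_{\Gamma_j}$ converge in $C^{1,\alpha/2}$ by interpolation, so $y$ converges uniformly. ∎

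### D. Solvability of the nonlinear problem

**Theorem 1.** *Assume (A1)–(A3). For every $\rho>0$ there is $\varepsilon>0$ with the following property. If*

$$\|f\|_{C^{1,1}}+\|v_1\|+\|v_2\|\le\varepsilon,$$

*then (7)–(8) has a solution with $\|w\|+\|p_1\|+\|p_2\|\le\rho$. If $m=n$, one can take $p_1=p_2=0$.*

**Proof.** The change of variables alters norms by a bounded factor, so we work on $D$ and take $\rho$ small. Let $\mathcal K$ be the set of $(w,p_1,p_2)$ with $\|w\|+\|p_1\|+\|p_2\|\le\rho$. It is convex, and compact in $C^{1,\alpha/2}$. For an element of $\mathcal K$, the coefficients in (9)–(10) satisfy

$$\|\nu_k-1/\lambda_k(0)\|+\|e_k\|\le C\rho,\qquad\|g_k\|+\|G\|_{C^{0,\alpha}}+\|\Psi_j\|\le C(\rho^2+\varepsilon).$$

We define a new element $(\hat w,\hat p_1,\hat p_2)$ in three steps.

1. Lemma 2 gives $\hat z$ with source $G$ and $\operatorname{Im}\big((\hat z-\ell\Psi_j)/\gamma_j\big)=0$ on $\Gamma_j$.
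2. The remaining real part defines the slope: $\hat p_j=(\hat z-\ell\Psi_j)/\gamma_j$ on $\Gamma_j$.
3. Lemma 3 gives $\hat\xi_k$ with $D_k\hat\xi_k=e_kD_kw+g_k$ and $\hat\xi_k=\ell_k(0)(b_j\hat p_j+\Psi_j)$ on $\Gamma_j$.

If $m=n$, we omit the first two steps and put $\hat p_j=0$. Let $\hat w$ be the real vector with components $\hat\xi_k$ and $\hat z$. By construction, $\hat w=b_j\hat p_j+\Psi_j$ on $\Gamma_j$, and

$$\|\hat w\|+\|\hat p_1\|+\|\hat p_2\|\le C(\rho^2+\varepsilon).$$

For small $\rho$ and $\varepsilon\le\rho^2$, the map sends $\mathcal K$ into itself.

Suppose that a sequence converges in $\mathcal K$. By interpolation, $G$ converges in $C^{0,\alpha/2}$, and the other coefficients converge in $C^{1,\alpha/2}$. By Lemmas 2 and 3, the images converge uniformly, and hence in $C^{1,\alpha/2}$. So the map is continuous. Schauder's theorem gives a fixed point, which solves (9)–(10). ∎

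After an affine change of $x$, Theorem 1 holds on any compact interval. Suppose that $m=n$, $q_2=0$, $\mathcal H_2(v,p)=v$ and $v_2=0$. Since $t_2$ can be taken large, the theorem then solves the small-data Cauchy problem from $\Gamma_1$ over any prescribed time.

## IV. Control of the Bilayer *Saint-Venant* Model

### A. Weak bores and slow flows

**Lemma 4.** *Let $W^*$ be a regular KH state. Arbitrarily close to $W^*$ there are constant states $W^1,\dots,W^4$ such that, in the order of time,*

$$W^*\to W^1\to W^2\qquad\text{and}\qquad W^3\to W^4\to W^*$$

*are successions of bores with speeds close to $\lambda_+(W^*)$. Each succession satisfies (A1)–(A3) at its middle state, with (8) expressing the jump relation in (6).*

**Proof.** For $M$ near $W^*$ and small $s>0$, put

$$W_l=M+sR(M),\qquad W_r=M-sR(M),\qquad\sigma=\lambda_+(M).$$

By (2), $F(W_l)-F(W_r)=A(M)(W_l-W_r)$, so the jump relation holds. Lemma 1 gives the inequalities in (6). The maps $M\mapsto M\pm sR(M)$ are close to the identity. So each state near $W^*$ is the earlier state of one such bore and the later state of another. This gives the four states.

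Let $W^m$ be a middle state. Assumption (A1) holds there with the two real eigenvalues $\lambda_\pm$. Let $V=W^m+Z$ be an adjacent outer state, $\sigma$ the speed of the bore, and $q=1/\sigma$. Define $w=\mathcal H(v,p)$ by

$$W^m+w-(V+v)=(q+p)\big(F(W^m+w)-F(V+v)\big).$$

Since $\sigma$ is not an eigenvalue of $A(W^m)$, the implicit function theorem applies, and (A2) holds. Differentiating in $p$ gives $(I-qA(W^m))b=-\sigma Z$.

By (2), we also have $(A(W^m)-\sigma)Z=-Q(Z)$, where $Z=\pm2sR(M)$. Therefore

$$\ell b=\frac{\sigma\,\ell Q(Z)}{(1-q\mu)(\mu-\sigma)}=-\frac{4s^2\sigma^2\,\ell Q(R(M))}{(\mu-\sigma)^2},$$

with $\ell$ and $\mu$ evaluated at $W^m$. This is nonzero for small $s$, by Lemma 1 and continuity. ∎

To pass from $W^2$ to $W^3$ we use slowly varying analytic flows.

**Lemma 5.** *Let $W^0\in\Omega$ have $U_1^0\ne U_2^0$. Near $(W^0,0)$ there is an analytic map $E(W,Z)$, with $E(W,0)=W$ and $\partial_ZE(W,0)=-A(W)$, that has the following property. Given $(W,Z)$ and $T_0,\varepsilon'>0$, if $\delta$ and then $C_f$ are small enough, there is a flow on $[0,1/\delta]$ whose $C^{1,\alpha}$ distance*

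- *to $W$ on $[0,T_0]$ is at most $\varepsilon'$;*
- *to $E(W,Z)$ on $[1/\delta-T_0,1/\delta]$ is at most $\varepsilon'$;*
- *to $W$ on $[0,1/\delta]$ is at most $C|Z|+\varepsilon'$.*

**Proof.** Near $W^0$, system (1) is analytic. The Cauchy–Kovalevskaya theorem with parameters gives an analytic solution $\Phi(t,x;W,Z,\kappa)$ of (1) with $C_f=\kappa$ and $\Phi|_{t=0}=W+xZ$. It satisfies

$$\Phi(\delta t,\delta x;W,Z,\kappa)=\Phi(t,x;W,\delta Z,\delta\kappa).$$

So it is defined for $|t|,|x|\le2$ when $(W,Z,\kappa)$ is near $(W^0,0,0)$. We have $\Phi(t,x;W,0,0)=W$, and the derivative in $Z$ there is $xI-tA(W)$.

Set $E(W,Z)=\Phi(1,0;W,Z,0)$. The flow $\Phi(\delta t,\delta x;W,Z,C_f/\delta)$ has the stated properties. ∎

### B. Stabilization around a regular state

**Theorem 2.** *Let $0<r<1$, let $W^*$ be regular, and let $T_0>1/|\lambda_+(W^*)|$ and $\eta>0$. There are $\varepsilon>0$ and $T>2T_0$ with the following property. Let $C_f\le\varepsilon$, let $V^0$ be a flow on $[0,T_0]$, and let $V^1$ be a flow on $[T-T_0,T]$, with*

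$$\|V^0-W^*\|\le\varepsilon,\qquad\|V^1-W^*\|\le\varepsilon.$$

*Then there is an admissible solution on $[0,T]$, with at most four bores, that equals $V^0$ near $t=0$ and $V^1$ near $t=T$. On each of its pieces, $\|W-W^*\|\le\eta$.*

**Proof.** If the eigenvalues are real, the conclusion is essentially that of [4]. It follows from Theorem 1 with $q_j=0$ and $\mathcal H_j(v,p)=v$, joining $V^0$ at time $T_0/2$ to $V^1$ at time $T-T_0/2$. The equation makes $\partial_tW$ continuous at the junctions.

Let $W^*$ be a KH state. Choose $s$ in Lemma 4 so small that the following hold.

- All four bores cross the channel in a time less than $T_0$.
- We have $W^3=E(W^2,Z)$ for some $Z=O(s)$. This is possible because $A(W^*)$ is invertible.
- The four states lie within $\eta/4$ of $W^*$, and $C|Z|\le\eta/4$ in Lemma 5.

Apply Theorem 1 at $W^1$ and at $W^4$, with $f(w)=S(W^m+w)$. Take $\rho\le\eta/4$ so small that the strict inequalities defining a bore persist. Take $d$ so small that each band fits in the interior of a time window of length $T_0$. Let $\varepsilon'\le\eta/4$ be one third of a threshold valid for both applications.

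Lemma 5, with $1/\delta>2T_0$, gives a flow $V$ that starts $\varepsilon'$-close to $W^2$ and ends $\varepsilon'$-close to $W^3$. Finally, take $\varepsilon\le\varepsilon'$ small enough for the friction requirements of Theorem 1 and Lemma 5.

After a translation in time, the first application of Theorem 1 joins $V^0$ to the initial window of $V$ through two bores. The second joins the final window of $V$ to $V^1$ through two more. The total time does not depend on $V^0$, $V^1$ or $C_f$. ∎

Take $C_f=0$ and $V^1=W^*$. The solution then stays $\eta$-close to $W^*$ and equals $W^*$ from time $T$ on. This is the stabilization that Proposition 1 excludes for the linearized model. For small $C_f>0$ one can take $V^1=\overline W^*$.

At a KH state, the Cauchy–Kovalevskaya theorem provides $V^0$ for all initial data that are holomorphic and close to $W^*$ on a sufficiently large fixed complex disc. The theorem itself requires no analyticity.

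### C. Transfer between steady flows

**Theorem 3.** *Let $0<r<1$, and let $W^a,W^b$ be any two regular states. There are $\varepsilon,T>0$ such that, for every $C_f\le\varepsilon$, some admissible solution on $[0,T]$ equals $\overline W^a$ near $t=0$ and $\overline W^b$ near $t=T$.*

**Proof.** Write $W^a\rightsquigarrow W^b$ when the conclusion holds. This relation is transitive. Applying Theorem 2 at both ends of the flow of Lemma 5 gives

$$W\rightsquigarrow E(W,Z)\quad\text{whenever both states are regular.} \tag{11}$$

Call a point of $\Omega$ *good* if it has a neighborhood in which any two regular states are related in both directions. Since $\Omega$ is connected and regular states are dense, it suffices to prove that every point $W^0$ is good.

If $W^0$ is regular, it is good by Theorem 2. If $W^0$ is not regular but $\det A(W^0)\ne0$, then $U_1^0\ne U_2^0$. By the inverse function theorem, any two states near $W^0$ have the form $W$ and $E(W,Z)$. So $W^0$ is good by (11).

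It remains to treat the critical set

$$\Sigma=\{\det A=0\}=\big\{(U_1^2/H_1-1)(U_2^2/H_2-1)=r\big\}.$$

Since $0<r<1$, this is a smooth hypersurface. Take a neighborhood of $W^0\in\Sigma$ that $\Sigma$ divides into two connected open sets $B_\pm$. By the previous cases, the regular states within each of these sets are mutually related.

The vectors $X_1=(2H_1,U_1,0,0)^T$ and $X_2=(0,0,2H_2,U_2)^T$ are tangent to $\Sigma$. Moving along them, and using $(U_1,U_2)\neq(0,0)$ on $\Sigma$, we find a point $W'\in\Sigma$ near $W^0$ with $U_1\ne U_2$.

The range of $A(W')$ is the kernel of its left null vector $\ell_0$. By (4) with $\lambda=0$,

$$\ell_0X_1=-rU_1h_1,\qquad\ell_0X_2=-U_2h_2.$$

These numbers are not both zero. So the range is a hyperplane different from the tangent hyperplane of $\Sigma$, and it contains a transversal vector. Hence $E(W',Z)\in B_+$ for a suitable small $Z$.

The map $W\mapsto E(W,Z)$ is a diffeomorphism near $W'$. Therefore some regular $W\in B_-$ has a regular image in $B_+$, and (11) leads from $B_-$ to $B_+$. Replacing $Z$ by $-Z$ gives the opposite direction. ∎

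### D. Large initial data

**Theorem 4.** *Let $0<r<1/2$, and let $W^*$ be regular. There are $\varepsilon,T>0$, depending only on $r$, $\alpha$ and $W^*$, with the following property. Let $C_f\le\varepsilon$, and let $V$ be any flow on an interval $[0,\delta]$, $\delta>0$. Then some admissible solution on $[0,T]$ equals $V$ near $t=0$ and $\overline W^*$ near $t=T$.*

**Proof.** We use the variables $Y=(c_1,U_1,c_2,U_2)$ with $c_i=\sqrt{H_i}$. The mass equations become

$$\partial_tc_i+U_i\partial_xc_i+\tfrac12c_i\partial_xU_i=0. \tag{12}$$

The coefficients of the system are then smooth across $c_2=0$. For $k>0$, the scaling

$$Y(t,x)\mapsto kY(kt,x) \tag{13}$$

preserves admissible solutions, with the same $C_f$.

*Step 1: the state behind a very strong bore.* For $\sigma=1$ and $U_2<1$, the jump relations say that

$$\mathcal J(Y)=\Big(c_1^2(1-U_1),\ \ c_2\sqrt{1-U_2},\ \ \tfrac12(1-U_1)^2+c_1^2+c_2^2,\ \ \tfrac12(1-U_2)^2+rc_1^2+c_2^2\Big)$$

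has the same value on both sides. The state

$$Y^\infty=\big(1/\sqrt2,\ 1,\ 0,\ 1-\sqrt{1-r}\big)$$

satisfies $\mathcal J(Y^\infty)=\mathcal J(0)$, and $D\mathcal J(Y^\infty)$ is invertible. Thus $\mathcal H_1(v)=\mathcal J^{-1}(\mathcal J(v))-Y^\infty$ is smooth for small $v$. If $c_2>0$ ahead of the bore, then $c_2>0$ behind it.

At $Y^\infty$, the speeds are $1\pm1/\sqrt2$ and the double value $U_2^\infty=1-\sqrt{1-r}$. Because $r<1/2$, we have $0<U_2^\infty<1-1/\sqrt2$.

To resolve the double value, put $\lambda=U_2+c_2\omega$ in (3) and divide by $c_2^2$:

$$(\omega^2-1)\big((U_2+c_2\omega-U_1)^2-c_1^2\big)=rc_1^2.$$

At $Y^\infty$ this gives $\omega^2=(1-r)/(1-2r)>0$, with two simple real roots. They continue smoothly to nearby $Y$. The corresponding right eigenvectors are

$$\Big(\frac{c_1c_2}{(\lambda-U_1)^2-c_1^2},\ \ \frac{2(\lambda-U_1)c_2}{(\lambda-U_1)^2-c_1^2},\ \ 1,\ \ 2\omega\Big)^T.$$

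They are smooth, and independent at $Y^\infty$. Together with the eigenvectors of the two simple speeds they form a basis. Passing to the dual basis shows that (A1) holds at $Y^\infty$ with $m=n=4$.

Fix a neighborhood of $Y^\infty$ in which all speeds lie in an interval $[a,2]$ with $a>0$, and in which $0<U_2<1/3$. All solutions in Steps 2 and 3 behind the bore are kept in this neighborhood.

*Step 2: sending the bore.* Write $V$ in the variables $Y$. Extend it to a $C^{1,\alpha}$ function $Y^V$ on the plane with positive $c_i$, by extending $\log c_i$. Put $v_1(t,x)=k^{-1}Y^V(t/k,x)$. Then $\|v_1\|=O(1/k)$. For $k\ge3/\delta$, the function $v_1$ is a flow on $[0,3]$.

Apply Theorem 1 on $-3\le x\le1$, from the line $t=1+x$, with the map $\mathcal H_1$. For large $k$ and small $C_f$, it gives a solution behind this line up to time $3$, as close to $Y^\infty$ as we wish. The jump is a bore in the sense of (6).

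By (12), the sign of $c_2$ is constant along the curves $dx/dt=U_2$. Followed backward from a point with $x\ge-1$ and $1+x\le t\le3$, such a curve meets the line at some $x\ge-5/2$. Hence $c_2>0$ at all these points.

*Step 3: flushing the channel.* Put $Y^\flat=Y^\infty+(0,0,c^\flat,0)$, with $c^\flat>0$ small. This state is regular. Let $L=1+6/a$. At time $3$, prescribe the following data:

- the solution of Step 2 on $[0,1]$;
- the steady solution $\overline Y^\flat$ on $[-L,-1]$;
- their convex combination, with a fixed smooth cutoff, on $[-1,0]$.

These data are close to $Y^\infty$, and $c_2>0$. Theorem 1 on $[-L,1]$ gives a solution up to time $T_1=3+3/a$. As before, $c_2>0$ in the channel.

For $3+2/a\le t\le T_1$, the domain of dependence of the channel lies in $[-L,-1]$. By uniqueness for smoothly diagonalizable hyperbolic systems, the solution in the channel equals $\overline Y^\flat$ at these times.

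The constants are chosen in the following order. The threshold of Theorem 1 in Step 3 comes first. It determines $c^\flat$, the accuracy required in Step 2, and a bound on $C_f$. Only $k$ depends on $V$, and we take $k=2^N$. By (13), we have driven $V$ to $2^N\overline Y^\flat$ in time $T_1/2^N$.

*Step 4: descending to the target.* For small $C_f$, Theorem 3 drives $2\overline Y^\flat$ to $\overline Y^\flat$ in some time $T_2$. By (13), for the same $C_f$, the flow $2^{j+1}\overline Y^\flat$ is driven to $2^j\overline Y^\flat$ in time $2^{-j}T_2$. Applying this for $j=N-1,\dots,0$ takes less than $2T_2$.

A last application of Theorem 3 reaches $\overline W^*$ in some time $T_3$. We remain there until $T=T_1+2T_2+T_3$. Neither $T$ nor the bound on $C_f$ depends on $V$. ∎

### E. The controls determine the controlled solution

Since the model is ill posed, it is not obvious that the boundary traces select the solution we have constructed. We check this locally for the stabilizing solution, when the surface waves travel in opposite directions.

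**Proposition 2.** *Let $W^*$ be a regular KH state with $\lambda_-<0<\lambda_+$. Let $W$ be the solution of Theorem 2 with $V^1=\overline W^*$, continued by $\overline W^*$ for $t\ge T$, and constructed with $\rho,\delta,\varepsilon$ small enough. Let $\widetilde W$ be an admissible solution on $[0,\infty)$ with four bores, whose curves are sufficiently $C^1$-close to those of $W$. If $\widetilde W=W$ on $t=0$, on $x=0$ and on $x=1$, then $\widetilde W=W$.*

**Proof.** We use Carleman's uniqueness theorem [17]. Let $B$ be a $C^1$ real matrix with simple eigenvalues, and let $y\in C^1$ satisfy $|y_t+By_x|\le C|y|$. If $y$ vanishes on one side of a $C^2$ curve that is not tangent to a real characteristic, then $y$ vanishes near the curve.

One derivative of $B$ suffices, for the following reason. After a change of variables and diagonalization, the statement follows in the usual way from the estimate

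$$k\int|u|^2e^{2\phi}\le C\int|u_t+(a+ib)u_x|^2e^{2\phi},\qquad\phi=\tfrac k2(t-\varkappa)^2.$$

Here $u$ is supported in $|t|,|x|<\varkappa$, with $\varkappa$ small and $k$ large, and either $b\equiv0$ or $b$ does not vanish. Put $v=e^\phi u$, $X=\partial_t+a\partial_x$ and $M=ib\partial_x-\phi'$. Integration by parts gives

$$2\operatorname{Re}\langle Xv,Mv\rangle\ge k(1-C\varkappa)|v|_{L^2}^2-C|v|_{L^2}|\nabla v|_{L^2}.$$

The last term is absent if $b\equiv0$. Otherwise $|\nabla v|_{L^2}\le C(|Xv|_{L^2}+|Mv|_{L^2}+k\varkappa|v|_{L^2})$. Expanding $|Xv+Mv|_{L^2}^2$ proves the estimate.

Now let $y=\widetilde W-W$ in each of the five regions where both solutions lie in corresponding pieces. It satisfies the hypothesis with $B=A(W)$. Since $A(W)$ is invertible, its extension by zero across $t=0$, $x=0$ and $x=1$ is $C^1$. Thus its vanishing propagates through every continuous family of noncharacteristic curves that sweeps part of a region.

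In the first region, we sweep from $t=0$ by curves whose slopes $dt/dx$ lie between $0$ and approximately $q_1$. They are noncharacteristic because $0<q_1<1/\lambda_+(W^*)$.

For the other regions, take $K$ in the construction larger than all slopes of bores and of real characteristics near $W^*$. Sweeping from $x=0$ by curves with $|dt/dx|>K$ gives $y=0$ across the channel, except within time $2K$ of the entry of a bore. Each region is long enough for this zone to contain a translate of the adjacent bores.

We sweep the rest by translates of smooth curves that approximate the upper and lower boundaries of the region. Their speeds are close to the reference bore speeds of Lemma 4, and $W$ is close to the reference states there. So these curves are noncharacteristic, and $y=0$ in all five regions.

Finally, corresponding bore curves $\theta,\tilde\theta$ start at the same time, because the traces at $x=0$ agree. Each satisfies $\theta'=[H_1]/[H_1U_1]$, where brackets denote the jumps of its own solution. These jumps are nonzero for $W$. The two solutions agree before the earlier curve and after the later one, and they are Lipschitz on each piece. Hence $|\theta'-\tilde\theta'|\le C|\theta-\tilde\theta|$ near any point where the curves meet. Gronwall's lemma gives $\theta=\tilde\theta$. ∎

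## V. An Example

We restore $g=9.81$ and take the data simulated in [1], with $r=0.01$ and total depth $6$:

$$H_2=2+0.5\,e^{-(x-0.5)^2/0.003},\qquad H_1=6-H_2,$$

$$U_1=\frac{10}{H_1}+3\sin2\pi x,\qquad U_2=-\frac{10}{H_2}-3\sin2\pi x.$$

The shear $U_1-U_2$ is about $7.5$ at $x=0$ and about $13.5$ at $x=1/4$. On this interval, $\sqrt{gH_1}+\sqrt{gH_2}\approx10.7$. So at some point $U_1-\sqrt{gH_1}=U_2+\sqrt{gH_2}$.

At that point the two middle zeros of $\Theta$ coincide, and $\Theta\le0$ between its outer zeros. Equation (3) then has only two real roots. This initial state is therefore not hyperbolic, and the hyperbolic theory does not apply to its nonlinear evolution.

The data are analytic, and $U_1-U_2\ge20/3-6>0$, so they have a local flow. The set point $(3,1,1,0.95)$ of [1] is regular. For zero or sufficiently small $C_f$, Theorem 4 drives this initial state exactly to the steady flow through the set point. Our threshold is not explicit, and we do not claim that it covers the value $C_f=0.05$ used in [1].

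## VI. Conclusion and Future Works

With small friction, loss of hyperbolicity does not prevent exact boundary control of the bilayer *Saint-Venant* model. Weak bores control the Kelvin–Helmholtz mode locally, although the linearized boundary inputs cannot reach it. For $r<1/2$, the existence of a local flow is the only condition needed to reach the steady flow through any regular state.

The controls are open loop, and we make no robustness claim. Large friction, and large data with $r\ge1/2$, remain open. We have used the jump relations of the conservation form (1), and other closures are in use for two-layer flows [18]. Theorem 1 allows general jump relations, but (A3) would have to be checked for each of them. Finally, one bore supplies one free function, so models with several complex pairs of speeds require a further idea.

## References

[1] A. Diagne, S. Tang, M. Diagne, and M. Krstic, "State feedback stabilization of the linearized bilayer Saint-Venant model," arXiv:1601.06636, 2016.

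[2] M. Diagne, S.-X. Tang, A. Diagne, and M. Krstic, "Control of shallow waves of two unmixed fluids by backstepping," *Annu. Rev. Control*, vol. 44, pp. 211–225, 2017.

[3] L. V. Ovsyannikov, "Two-layer 'shallow water' model," *J. Appl. Mech. Tech. Phys.*, vol. 20, pp. 127–135, 1979.

[4] T. Li and B. Rao, "Exact boundary controllability for quasi-linear hyperbolic systems," *SIAM J. Control Optim.*, vol. 41, pp. 1748–1755, 2003.

[5] L. Hu, R. Vazquez, F. Di Meglio, and M. Krstic, "Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems," *SIAM J. Control Optim.*, vol. 57, pp. 963–998, 2019.

[6] A. Braun, J. Auriol, and L. Brivadis, "Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization," arXiv:2607.21060.

[7] O. Glass, "On the controllability of the 1-D isentropic Euler equation," *J. Eur. Math. Soc.*, vol. 9, pp. 427–486, 2007.

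[8] O. Glass, "On the controllability of the non-isentropic 1-D Euler equation," *J. Differential Equations*, vol. 257, pp. 638–719, 2014.

[9] Y. Zhuo, Z. Liu, and F. Huang, "A geometric characterization of boundary controllability for hyperbolic conservation laws," arXiv:2612.50524.

[10] Y. Zhuo, Z. Liu, and F. Huang, "Exact boundary controllability of the one-dimensional full Euler equations for all adiabatic exponents," arXiv:2612.36716.

[11] G. Métivier, "Remarks on the well-posedness of the nonlinear Cauchy problem," *Contemp. Math.*, vol. 368, pp. 337–356, 2005.

[12] J.-M. Coron, *Control and Nonlinearity*. Amer. Math. Soc., 2007.

[13] S. Čanić, B. L. Keyfitz, and G. M. Lieberman, "A proof of existence of perturbed steady transonic shocks via a free boundary problem," *Comm. Pure Appl. Math.*, vol. 53, pp. 484–511, 2000.

[14] M. Gugat and G. Leugering, "Global boundary controllability of the de St. Venant equations between steady states," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 20, pp. 1–11, 2003.

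[15] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control Optim.*, vol. 43, pp. 549–569, 2004.

[16] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

[17] T. Carleman, "Sur un problème d'unicité pour les systèmes d'équations aux dérivées partielles à deux variables indépendantes," *Ark. Mat. Astr. Fys.*, vol. 26B, no. 17, pp. 1–9, 1939.

[18] M. J. Castro, P. G. LeFloch, M. L. Muñoz-Ruiz, and C. Parés, "Why many theories of shock waves are necessary: Convergence error in formally path-consistent schemes," *J. Comput. Phys.*, vol. 227, pp. 8107–8129, 2008.
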